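\documentclass[11pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{lem}{LEMMA}[section]
\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}{COROLLARY}[section]
\newtheorem{prop}{PROPOSITION}[section]
\newtheorem{rem}{REMARK}[section]
\newtheorem{defn}{DEFINITION}[section]
\newtheorem{exa}{EXAMPLE}[section]
\newtheorem{alg}{ALGORITHM}[section]
\numberwithin{equation}{section}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{{\hfill $\Box$}\medskip}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The number and the monodromy of tensor eigenpairs in a generic basis}
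\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Han, and Zhou bounded the number of equivalence classes of generalized eigenpairs of two $n$-dimensional complex tensors $\cA,\cB$, and showed that generic tensors attain their bound. We treat arbitrary tensors, assuming only that $\cA^{(k)}x^{m-1}$ and $\cB x^{m'}$ are not identically zero. We bound the number of isolated classes with nonzero eigenvalue in terms of the projective degrees of the two tensors. This bound is strictly smaller than the earlier one unless both tensors are nonsingular. Every pair attains it, with simple classes, after generic changes of basis in the modes of $\cA$; for symmetric tensors the same change can be used in all modes. Our main theorem states that these changes of basis permute the classes by the full symmetric group whenever the generic ranks of the two Jacobian matrices add up to at least $n+2$. This threshold cannot be lowered. In particular, every nonsingular symmetric tensor of order $m$ has $n(m-1)^{n-1}$ distinct eigenvalues in a generic basis.
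\end{abstract}

\section{Introduction}

The spectral theory of tensors goes back to Lim \cite{Lim05} and Qi \cite{Qi05}. Its various notions of eigenvalue are instances of the equation $\cA x^{m-1}=\lambda\cB x^{m'-1}$, where $\cA$ and $\cB$ are $n$-dimensional tensors of orders $m$ and $m'$ \cite{CPZ09,CDN14}. The number of its solutions governs the number of paths in a homotopy method for the problem.

For the identity tensor $\cB$ of order $m$, Qi \cite{Qi05} found $n(m-1)^{n-1}$ eigenvalues; see \cite{FO14} for other nonsingular $\cB$ of that order. For the identity matrix, the count is due to Cartwright and Sturmfels \cite{CS13}; see also \cite{OO13}. Chen, Han, and Zhou \cite[Theorem 2.3]{CHZ16} unified these results. They proved that if there are finitely many equivalence classes of eigenpairs, then there are at most
\begin{equation}\label{N0}
N_0=\sum_{j=0}^{n-1}(m-1)^j(m'-1)^{n-1-j},
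\end{equation}
with equality when $\cA$ and $\cB$ are generic. Simplicity of the eigenvalues and eigenvectors of generic tensors was studied by Hu and Ye \cite{HY16} and by Hu \cite{Hu21}.

For special tensors, the closest result is a recent one of Do\u{g}an, Tsigaridas, and Zafeirakopoulos \cite[Theorem 1.4]{DTZ26}. They express the order of vanishing of the resultant through projective degrees, by intersecting the graphs of two rational maps. When $m=m'$ and $\cB$ is nonsingular, this gives the number of nonzero eigenvalues of any $\cA$, counted with algebraic multiplicity. It does not say when they are distinct.

A finer invariant than the number of solutions is their monodromy group, or Galois group \cite{Harris79}. It tells whether the problem splits into smaller ones. When all entries of $\cA$ and $\cB$ vary independently, it is the full symmetric group by Esterov's theorem on general sparse systems \cite{Esterov19}. That theorem requires independent coefficients, so it does not cover symmetric tensors or tensors of a given rank.

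In this paper both tensors are arbitrary, and only their relative position is generic. With $a_j$ and $b_j$ the projective degrees of $\cA$ and $\cB$, we replace (\ref{N0}) by
\begin{equation}\label{NAB}
N(\cA,\cB)=\sum_{j=0}^{n-1}a_jb_{n-1-j}.
\end{equation}
Under the nonvanishing assumption (\ref{standing}), this number bounds the isolated classes with nonzero eigenvalue, and it is attained by simple classes after generic changes of basis in $\cA$ (Theorem \ref{count}). This part is short. It combines the intersection of graphs, as in \cite{DTZ26}, with Kleiman's transversality theorem.

Our main result, Theorem \ref{main}, says that the monodromy group of these classes is the full symmetric group as soon as the generic ranks of the two Jacobian matrices add up to at least $n+2$. For general tensors we use two independent changes of basis. For symmetric tensors we use only one, so that symmetry is preserved. This is the harder case, because the forms $\cA x^m$ and $\cB x^{m'}$ may be singular, reducible, or have repeated factors, and only $n^2$ parameters are available. We follow the strategy of Harris \cite{Harris79}, which is to prove double transitivity and to find a transposition. Both steps are reduced to properties of one rational function, a cross ratio. To our knowledge the theorem is new even for the identity tensor $\cB$.

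Section 2 contains the definitions and the count. Section 3 determines the monodromy group and draws consequences for the eigenvalues. Section 4 describes a homotopy with $N(\cA,\cB)$ paths.

\section{Tensor eigenpairs and their number}

Let $n,m,m'\ge2$. We write $r=n-1$ and $\bP=\bP^r(\bC)$, and we use the same letter for a nonzero vector and its class in $\bP$. The word \emph{generic} means outside a proper algebraic subset.

Let $\cA$ and $\cB$ be $n$-dimensional complex tensors of orders $m$ and $m'$, and fix $1\le k\le m$. The vector $\cA^{(k)}x^{m-1}$ is the contraction of $\cA$ with $x$ in every mode except the $k$th, and $\cB x^{m'-1}$ stands for $\cB^{(1)}x^{m'-1}$. Put
\[
f(x)=\cA^{(k)}x^{m-1},\quad g(x)=\cB x^{m'-1},\quad F(x)=x^Tf(x),\quad G(x)=x^Tg(x).
\]
Throughout the paper we assume that
\begin{equation}\label{standing}
f\not\equiv0\quad\text{and}\quad G\not\equiv0.
\end{equation}
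The tensor $\cA$ is \emph{nonsingular} if $f$ vanishes only at $0$, and likewise for $\cB$ and $g$.

\begin{defn}
A mode-$k$ $\cB$-eigenpair of $\cA$ is a solution $(\lambda,x)$ of $f(x)=\lambda g(x)$ with $x\ne0$. Its class consists of the pairs $(t^{m-m'}\lambda,tx)$, $t\neq0$. A class is isolated, of multiplicity $\mu$, if it gives an isolated solution of multiplicity $\mu$ when a generic affine equation in $x$ is added. It is simple if $\mu=1$. A class is nontrivial if $f(x)\ne0$.
\end{defn}

\begin{rem}{\rm
If $f(x)=g(x)=0$, then $\lambda$ is arbitrary. Hence an isolated class is nontrivial exactly when $\lambda\ne0$. For $m\ne m'$, the definition in \cite{CHZ16} also asks for $G(x)=1$. This can only discard classes, so our upper bounds hold under that definition too. In our equality statements all the classes counted have $G(x)\ne0$ and can be so normalized.
}\end{rem}

Let $\Gamma_\cA\subset\bP\times\bP$ be the closure of the graph of the rational map $x\mapsto f(x)$. With $h_1,h_2$ the hyperplane classes of the two factors, the \emph{projective degrees} $a_0,\dots,a_r$ of $\cA$ are defined by
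\[
[\Gamma_\cA]=\sum_{j=0}^r a_jh_1^jh_2^{r-j}.
\]
Thus $a_j$ is the number of points $x$ of a generic $j$-plane at which $f(x)$ is nonzero and satisfies $j$ generic linear equations. Let $\rho_\cA$ be the rank of the Jacobian matrix $Df(x)$ at a generic point. The image of the rational map has dimension $r_\cA=\rho_\cA-1$, and $a_j>0$ exactly when $j\le r_\cA$. Define $\Gamma_\cB,b_j,\rho_\cB,r_\cB$ in the same way from $g$. Then (\ref{NAB}) is the intersection number of $\Gamma_\cA$ and $\Gamma_\cB$.

For $U,V\in\GL_n(\bC)$, let $\cA_{U,V}$ be obtained by multiplying $\cA$ by $U$ in mode $k$ and by $V^T$ in the other modes, and let $\cA_V=\cA_{V^T,V}$. Then
\[
\cA_{U,V}^{(k)}x^{m-1}=Uf(Vx),\qquad \cA_Vx^m=F(Vx).
\]
Both operations preserve tensor rank and projective degrees. The second one preserves symmetry. They move $\Gamma_\cA$ by the following actions of a group $K$.
\begin{itemize}
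\item[(I)] $K=\GL_n\times\GL_n$ acts transitively on $M=\bP\times\bP$. The tensor $\cA_{U,V}$ has graph $\gamma\Gamma_\cA$ with $\gamma=(V^{-1},U)$. Let $X$ be the part of $\Gamma_\cA$ over $\{f\ne0\}$.
\item[(II)] $K=\GL_n$ acts by $\gamma(x,y)=(\gamma x,\gamma^{-T}y)$. It has two orbits, $M=\{y^Tx\ne0\}$ and $M_0=\{y^Tx=0\}$. The tensor $\cA_V$ has graph $\gamma\Gamma_\cA$ with $\gamma=V^{-1}$. Here we assume $F\not\equiv0$, and let $X$ be the part of $\Gamma_\cA$ over $\{F\ne0\}$.
\end{itemize}
In both cases let $Y$ be the part of $\Gamma_\cB$ over $\{G\ne0\}$. Then $X$ and $Y$ are smooth irreducible subvarieties of $M$ of dimension $r$. We divide $\Gamma_\cA\setminus X$ and $\Gamma_\cB\setminus Y$ into finitely many smooth irreducible locally closed pieces, each contained in one orbit. These pieces have dimension less than $r$. Together with $X$ and $Y$ they are called \emph{strata}.

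\begin{thm}\label{kleiman}
\emph{(\textbf{Kleiman's Theorem}) \cite{Kleiman74}} Let a connected complex algebraic group act transitively on a variety $O$, and let $Z_1,Z_2\subset O$ be smooth locally closed subvarieties. For a generic group element $\gamma$, the varieties $\gamma Z_1$ and $Z_2$ meet transversally. In particular, they are disjoint if $\dim Z_1+\dim Z_2<\dim O$.
\end{thm}

\begin{thm}\label{count}
Let $\cA$ and $\cB$ satisfy (\ref{standing}).
\begin{itemize}
\item[(a)] Counting multiplicities, $\cA$ has at most $N(\cA,\cB)$ isolated nontrivial classes of mode-$k$ $\cB$-eigenpairs, and at most $\sum_j(m-1)^jb_{r-j}$ isolated classes in all.
\item[(b)] For generic $(U,V)$, the tensor $\cA_{U,V}$ has exactly $N(\cA,\cB)$ nontrivial classes. They are simple and satisfy $G(x)\ne0$. If $F\not\equiv0$, in particular if $\cA$ is symmetric, the same holds for $\cA_V$ with generic $V$.
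\item[(c)] Both bounds in (a) are at most $N_0$. Moreover, $N(\cA,\cB)=N_0$ if and only if $\cA$ and $\cB$ are nonsingular.
\end{itemize}
\end{thm}
\bp
Where $f(x)$ and $g(x)$ are nonzero, eliminating $\lambda$ identifies the classes with the points of $\Gamma_\cA\cap\Gamma_\cB$, multiplicities included.

(b) Apply Theorem \ref{kleiman} to each pair of strata in a common orbit. Two strata in $M_0$ have dimensions adding up to at most $2r-2<\dim M_0$. Two strata in $M$, other than the pair $X,Y$, have dimensions adding up to less than $2r=\dim M$. So for generic $\gamma$, the set $\gamma\Gamma_\cA\cap\Gamma_\cB$ equals $\gamma X\cap Y$, and the intersection is transversal. It therefore has $N(\cA,\cB)$ points.

(a) Under a small perturbation of a square system, an isolated solution of multiplicity $\mu$ splits into nearby isolated solutions of total multiplicity $\mu$. Taking a generic $(U,V)$ near the identity, we get the first bound from (b). For the second, perturb $\cA$ to a nonsingular tensor. All its classes are nontrivial, and its projective degrees are $(m-1)^j$.

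(c) By B\'ezout's theorem, $a_j\le(m-1)^j$, with equality if $\cA$ is nonsingular. If $\cA$ is singular, then $r$ generic linear combinations of the entries of $f$ vanish at $a_r$ isolated points where $f\ne0$, and on at least one further component. The degrees of all components add up to at most $(m-1)^r$ \cite[Example 8.4.2]{Fulton98}, so $a_r<(m-1)^r$. The same holds for $\cB$, and the claim follows term by term.
\ep

\begin{exa}\label{examples}{\rm
Let $\cA$ and $\cB$ be symmetric.
\begin{itemize}
\item[(a)] If $F=x_1^m+\dots+x_s^m$ with $s\le n$, then $a_j=(m-1)^j$ for $j<s$ and $a_j=0$ otherwise. For nonsingular $\cB$ of order $m$ we get $N(\cA,\cB)=s(m-1)^{n-1}$.
\item[(b)] If $F=G=x_1x_2\cdots x_n$, then both rational maps are the standard Cremona transformation, and $a_j=b_j=\binom rj$. Hence $N(\cA,\cB)=\binom{2n-2}{n-1}<4^n$, whereas $N_0=n(n-1)^{n-1}$.
\end{itemize}
}\end{exa}

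\begin{rem}{\rm
Theorem \ref{count} contains \cite[Theorem 2.3]{CHZ16}. The bound there follows from (a) and (c). By (b) and (c), the constructible set of pairs having exactly $N_0$ classes, all simple, is dense, so it contains the generic pair. For $m=m'$ and nonsingular $\cB$, the difference $N_0-N(\cA,\cB)$ is the multiplicity computed in \cite{DTZ26}.
}\end{rem}

\section{The monodromy group of tensor eigenpairs}

Write $N=N(\cA,\cB)$. Let $\cU\subset K$ be the largest Zariski open set on which $\gamma\Gamma_\cA\cap\Gamma_\cB$ consists of $N$ transversal points of $\gamma X\cap Y$. Following these points along loops in $\cU$ gives a subgroup $\Mon$ of the symmetric group $\mathfrak S_N$. It does not change when $\cU$ is replaced by a smaller nonempty Zariski open set, and it is the Galois group of the nontrivial classes over the function field of $K$ \cite{Harris79}. We may also use any loop along which $\gamma X$ and $Y$ have $N$ transversal intersection points, since a small perturbation moves it into $\cU$.

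\begin{thm}\label{main}
Let $\cA$ and $\cB$ satisfy (\ref{standing}) and $\rho_\cA+\rho_\cB\ge n+2$.
\begin{itemize}
\item[(a)] The monodromy group of the nontrivial classes of $\cA_{U,V}$ is $\mathfrak S_N$.
\item[(b)] If $\cA$ and $\cB$ are symmetric, then the monodromy group of the nontrivial classes of $\cA_V$ is $\mathfrak S_N$.
\end{itemize}
\end{thm}

The proof takes Subsections 3.1--3.4, where the rank condition is assumed. It can be written as
\begin{equation}\label{rank}
r_\cA+r_\cB\ge r+1,
\end{equation}
and it implies $r_\cA,r_\cB\ge1$ and $N\ge2$. Recall that a doubly transitive subgroup of $\mathfrak S_N$ containing a transposition is $\mathfrak S_N$.

\subsection{Two criteria}

Let $I=\{(\gamma,p):p\in\gamma X\cap Y\}$, and let $\pi:I\to K$ be the projection. The map $(\gamma,p)\mapsto(\gamma^{-1}p,p)$ makes $I$ a bundle over $X\times Y$, whose fibers are cosets of point stabilizers. For both actions, the pointwise stabilizer of finitely many points is the group of units of a matrix algebra, so it is connected. Hence $I$ is smooth and irreducible of dimension $\dim K$, and $\Mon$ is transitive.

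Let $X'\subset X$ and $Y'\subset Y$ be the open sets on which the two rational maps have maximal rank, and put
\[
I_2=\{(\gamma,p,p'):\ p,p'\in\gamma X'\cap Y',\ p\ne p'\}.
\]
We write $p=(x,y)$ and $p'=(x',y')$. Since $Y$ is a graph, $x\ne x'$ on $I_2$. Let $O\subset M\times M$ be a $K$-orbit of codimension $c$. Let $c_X$ be the codimension of $O\cap(X'\times X')$ in $X'\times X'$, infinite if this set is empty, and define $c_Y$ likewise. We call $O$ \emph{negligible} if $c_X+c_Y>c$.

\begin{lem}\label{double}
The orbit $\{x\ne x',\,y=y'\}$ is negligible. Suppose that, after removing the points of $I_2$ for which $(p,p')$ lies in finitely many negligible orbits, we are left with a set of dimension $\dim K$ having only one component of that dimension. Then $\Mon$ is doubly transitive.
\end{lem}
\bp
For the given orbit, $c=r$, $c_X\ge r_\cA$ and $c_Y\ge r_\cB$, so (\ref{rank}) applies. The part of $I_2$ over any orbit has dimension
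\[
(2r-c_X)+(2r-c_Y)+\dim K-(4r-c),
\]
which is less than $\dim K$ if the orbit is negligible. By Theorem \ref{kleiman}, for generic $\gamma$ all $N$ points lie in $\gamma X'\cap Y'$. So over a Zariski open subset of $K$, the set $I_2$ is a covering whose components correspond to the orbits of $\Mon$ on ordered pairs of distinct points. Each of them has dimension $\dim K$, so there is only one.
\ep

Call $(\gamma,p)\in I$ a \emph{fold} if $p$ is an isolated point of $\gamma X\cap Y$ of multiplicity two. At a fold the two tangent spaces span a hyperplane, so there is a common conormal covector $\eta$, unique up to scale. Any covector $\eta$ at a point $p$ of an orbit defines a linear function on the Lie algebra of $K$,
\[
\xi_\eta(E)=\eta(E\cdot p),
\]
which is nonzero if $\eta\ne0$. The next lemma adapts the argument behind the biduality theorem of projective geometry \cite[Chapter 1]{GKZ94}.

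\begin{lem}\label{fold}
Suppose that $\Mon$ contains no transposition. Then arbitrarily close to any fold there is a fold $(\gamma,p)$, with common conormal $\eta$, that has the following property. There are a point $p'\ne p$ of $\gamma\Gamma_\cA\cap\Gamma_\cB$ and a covector $\eta'$ at $p'$ on the orbit of $p'$, conormal to both strata through $p'$, such that $\xi_{\eta'}=\xi_\eta$.
\end{lem}
\bp
Near a fold, $\pi$ is a finite map of degree two between manifolds. In suitable coordinates it is $(z_1,z_2,\dots)\mapsto(z_1^2,z_2,\dots)$. So the nearby folds form a hypersurface, which $\pi$ embeds in an irreducible algebraic hypersurface $D\subset K$.

Let $X_1\subset\Gamma_\cA$ and $Y_1\subset\Gamma_\cB$ be strata in an orbit $O$. Consider the map $\Psi(\gamma,q)=\gamma q$ from $D_{\rm smooth}\times X_1$ to $O$. The points of $\Psi^{-1}(Y_1)$ at which $\Psi$ is transversal to $Y_1$ form a smooth variety. A generic $\gamma\in D$ is a regular value of its projection to $D$, and then each of these points over $\gamma$ gives a transversal intersection of $\gamma X_1$ and $Y_1$. Hence, if $\gamma X_1$ and $Y_1$ meet nontransversally at $p'$, then
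\[
\bigl((T_\gamma D)\gamma^{-1}\bigr)\cdot p'+T_{p'}(\gamma X_1)+T_{p'}Y_1\ne T_{p'}O.
\]
A nonzero covector $\eta'$ vanishing on the left side satisfies $\ker\xi_{\eta'}=(T_\gamma D)\gamma^{-1}$.

Take a fold $(\gamma,p)$ near the given one, with $\gamma$ generic in $D$. What we have just shown applies to $p$, so $\ker\xi_\eta=(T_\gamma D)\gamma^{-1}$. If two strata meet nontransversally at some $p'\ne p$, we rescale $\eta'$ and are done. Otherwise, since only $\gamma X$ and $Y$ are large enough to meet transversally, $\gamma\Gamma_\cA\cap\Gamma_\cB$ consists of $p$ and $N-2$ transversal points of $\gamma X\cap Y$. A small loop around $D$ then exchanges the two points near $p$ and fixes the others, contrary to the hypothesis.
\ep

\subsection{General tensors}

\noindent\underline{\bf Proof of Theorem \ref{main}(a)}:\
Under action (I), the pairs with $x\ne x'$ and $y\ne y'$ form one open orbit. The part of $I_2$ over it is a bundle with connected fibers over an open subset of $X'^2\times Y'^2$. It is irreducible of dimension $\dim K$, so $\Mon$ is doubly transitive by Lemma \ref{double}.

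Next we construct a fold. Translate $X$ so that a point of $X'$ falls on a point of $Y'$. In affine charts centered there, $X$ and $Y$ are the graphs of germs $\varphi_1,\varphi_2:(\bC^r,0)\to(\bC^r,0)$. By a linear change of the charts and a further translation of $X$, we may assume that
\begin{equation}\label{diags}
D\varphi_1(0)=\diag(1,0,\dots,0,\underbrace{2,\dots,2}_{r_\cA-1}),\qquad
D\varphi_2(0)=\diag(\underbrace{1,\dots,1}_{r_\cB},0,\dots,0).
\end{equation}
By (\ref{rank}), the difference of these matrices has a zero on the diagonal only in the first position. So the intersection has multiplicity two if the first entry of $\partial_1^2(\varphi_1-\varphi_2)(0)$ is nonzero. We can arrange this, because composing $\varphi_1$ with the projective map $y\mapsto y/(1+sy_1)$ changes that entry by $-2s$.

A covector at $(x,y)$ is a pair $(a,b)$ of vectors with $a^Tx=b^Ty=0$. Under the trace pairing, it gives $\xi=(xa^T,yb^T)$. At our fold the common conormal is $dy_1-dx_1$, so $a$ and $b$ are both nonzero, and this remains true at nearby folds. Then $\xi$ determines the point $(x,y)$. By Lemma \ref{fold}, $\Mon$ contains a transposition.
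\ep

\subsection{Restricting a symmetric tensor to lines}

Under action (II) there is no open orbit on pairs, and $\xi_\eta$ no longer determines the point. Both difficulties are governed by the invariant
\[
\tau(p,p')=\frac{(y^Tx')(y'^Tx)}{(y^Tx)(y'^Tx')}.
\]
In this subsection we study $\tau$ on $X\times X$ for a symmetric tensor $\cA$ with $r_\cA\ge1$. Everything applies equally to $\cB$ and $Y$.

We have $f=\nabla F/m$. Let $F_0$ be the product of the distinct irreducible factors of $F$, and write $\deg F_0=\delta+1$. Since $r_\cA\ge1$, we have $\delta\ge1$. The polynomial map $f_0=F_0f/F$ defines the same rational map as $f$. It satisfies $x^Tf_0=F_0$, and it vanishes only at singular points of $\{F_0=0\}$. With $P(x,x')=f_0(x)^Tx'$, on $X\times X$ we have
\begin{equation}\label{tauP}
\tau=\frac{P(x,x')P(x',x)}{F_0(x)F_0(x')}.
\end{equation}

Call a line $L\subset\bP$ \emph{transversal} if it meets $\{F_0=0\}$ in exactly $\delta+1$ points. Such a line avoids the zeros of $f_0$. We call these points $t_0,\dots,t_\delta$ the \emph{roots}. The \emph{weight} $\theta_i$ of $t_i$ is its multiplicity as a zero of $F|_L$, divided by $m$. The weights lie in $(0,1)$ and add up to $1$. They all equal $1/2$ exactly when $F$ is a power of a quadratic form, in which case we say that $F$ is of \emph{quadratic type}.

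For $t\in L$, let $\phi(t)$ be the point where $L$ meets the hyperplane $P(t,\cdot)=0$. In an affine coordinate in which the roots are finite,
\begin{equation}\label{phi}
\frac1{t-\phi(t)}=\sum_{i=0}^\delta\frac{\theta_i}{t-t_i}.
\end{equation}
The fixed points of the rational map $\phi:L\to L$ are the roots, and $\phi'(t_i)=1-1/\theta_i\notin\{0,1\}$. Hence $\phi$ has degree $\delta$, and $P|_{L\times L}$, which has bidegree $(\delta,1)$, is the irreducible equation of its graph. If $\phi\circ\phi$ is the identity, then all $\phi'(t_i)=-1$, so $F$ is of quadratic type. On $L\times L$, in any affine coordinate, $\tau$ is the cross ratio
\begin{equation}\label{cross}
\tau(t,u)=\frac{(u-\phi(t))(t-\phi(u))}{(t-\phi(t))(u-\phi(u))}.
\end{equation}

Finally, for a vector $x$ with $F(x)\ne0$, let $H_x=\{v:f(x)^Tv=0\}$. Define a quadratic form $S_x$ and a cubic form $C_x$ on $H_x$ by
\[
\frac1m\log\frac{F(x+v)}{F(x)}=\frac12S_x(v)+C_x(v)+O(\|v\|^4).
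\]
The splitting $\bC x\oplus H_x$ is orthogonal for the Hessian of $F$ at $x$. Hence the rank of $S_x$ is one less than that of the Hessian, and it equals $r_\cA$ for generic $x$. On the line $x+sv$ with $v\in H_x$, formula (\ref{phi}) gives
\begin{equation}\label{local}
1/\phi(s)=-S_x(v)s+O(s^2).
\end{equation}

\begin{lem}\label{tau}
\begin{itemize}
\item[(a)] The function $\tau$ is not constant on $X\times X$. Its generic fiber is irreducible unless $F_0$ is a product of two linear forms.
\item[(b)] If $F$ is not of quadratic type, then the set $\{y^Tx'=y'^Tx=0\}$ has codimension at least two in $X\times X$.
\item[(c)] If $F$ is not of quadratic type, then $C_x(v)\ne0$ for generic $x$ and generic $v\in H_x$.
\end{itemize}
\end{lem}
\bp
Fix a transversal line $L$.

(a) The numerator and denominator of (\ref{tauP}) are coprime, because their restrictions to $L\times L$ are. So $\tau$ is not constant. By the theorems of L\"uroth and Bertini, $\tau=\psi(\sigma)$, where $\sigma$ is a rational function on $\bP\times\bP$ with irreducible generic fiber and $\psi$ is a rational function of one variable. Suppose that $\ell=\deg\psi\ge2$. Write $\sigma=\sigma_1/\sigma_2$ with coprime forms of the same bidegree. Then the numerator and denominator of (\ref{tauP}) are binary forms of degree $\ell$ in $\sigma_1,\sigma_2$.

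Thus $F_0(x)F_0(x')$ is a product of $\ell$ linear combinations of $\sigma_1$ and $\sigma_2$. No two are proportional, since the product is squarefree. The $i$th one has the form $Q_i(x)R_i(x')$, where both factors have degree $(\delta+1)/\ell$. If $Q_1(x)=0$ and $R_i(x')=0$ for some $i\ge2$, then $\sigma_1=\sigma_2=0$ at $(x,x')$, so the numerator vanishes there. But at a pair of roots on $L$, the numerator vanishes only if the two roots coincide. So $R_2\cdots R_\ell$ has only one root on $L$. This forces $\ell=2$ and $\delta=1$, and then $F_0$ is a multiple of the product of the linear forms $Q_1,Q_2$.

(b) A common factor of $P(x,x')$ and $P(x',x)$ would restrict to a common factor on $L\times L$. The graph of $\phi$ would then equal its transpose, and $\phi\circ\phi$ would be the identity.

(c) We may assume $\theta_0\ne1/2$. Let $x\in L$ be a nonroot with coordinate $t$. Parametrize $L$ by $x+sv$ with $v\in H_x$, and let $s_i$ be the parameters of the roots. Then $\sum\theta_is_i^{-1}=0$ and $-3C_x(v)=\sum\theta_is_i^{-3}$. The numbers $s_i^{-1}$ are the images of $z_i=1/(t_i-t)$ under an invertible affine map. So $C_x(v)$ is a nonzero multiple of
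\[
\sum_i\theta_i\Bigl(z_i-\sum_j\theta_jz_j\Bigr)^3.
\]
As $t\to t_0$, this sum is asymptotic to $\theta_0(1-\theta_0)(1-2\theta_0)z_0^3$. Hence $C_x(v)$ does not vanish identically.
\ep

For a transversal line $L$, let $\Sigma_L$ be the set of pairs $(t,u)$ of nonroots that are critical points of $\tau|_{L\times L}$ and satisfy $\tau(t,u)\notin\{0,1\}$.

\begin{lem}\label{curve}
Suppose that $\Sigma_L$ contains an irreducible curve $Z$, and let $c$ be the constant value of $\tau$ on $Z$. Then
\begin{itemize}
\item[(a)] some root has a weight $\theta$ with $(2\theta-1)^2=c$;
\item[(b)] every critical value of $\phi$ is a root of weight $c$.
\end{itemize}
\end{lem}
\bp
We have $\tau(t,t)=1\ne c$ at every nonroot $t$. So the closure $\bar Z\subset L\times L$ meets the diagonal only at roots, and neither coordinate is constant on $Z$. The function
\[
T(t,u)=(u-\phi(t))(t-\phi(u))-c\,(t-\phi(t))(u-\phi(u))
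\]
vanishes to order at least two along $Z$.

(a) Every complete curve in $L\times L$ meets the diagonal. Choose the coordinate so that $\bar Z$ passes through $(0,0)$. Then $0$ is a root, say of weight $\theta$. With $\mu=1-1/\theta\neq0$, the Taylor series of $T$ begins with
\[
-\mu(t^2+u^2)+\bigl(1+\mu^2-c(1-\mu)^2\bigr)tu.
\]
As $T$ has a repeated factor vanishing at the origin, this quadratic form is a square. So $1+\mu^2-c(1-\mu)^2=\pm2\mu$. Since $c\ne1$, we get $c=(1+\mu)^2/(1-\mu)^2=(2\theta-1)^2$.

(b) Differentiating (\ref{cross}) gives
\begin{equation}\label{dtau}
(t-\phi(t))\,\frac{\partial\log\tau}{\partial t}
=\phi'(t)\,\frac{u-t}{u-\phi(t)}-\frac{\phi(u)-\phi(t)}{\phi(u)-t}.
\end{equation}
The product of the two fractions on the right is $1-1/\tau$. Put $\kappa=1-1/c\ne0$. From (\ref{dtau}) and its analogue for $u$, we obtain on $Z$
\begin{equation}\label{two}
\phi'(t)(u-t)^2=\kappa(u-\phi(t))^2,\qquad \phi'(u)(t-u)^2=\kappa(t-\phi(u))^2.
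\end{equation}
Let $t$ be a critical point of $\phi$; it is not a root. Choose $u$ with $(t,u)\in\bar Z$, and a coordinate in which $t,u,\phi(t),\phi(u)$ are finite. By continuity, (\ref{two}) and $T=0$ hold at $(t,u)$. The first equation in (\ref{two}) gives $u=\phi(t)\ne t$. Then $T=0$ gives $\phi(u)=u$, so $u$ is a root. The second equation gives $\phi'(u)=1-1/c$, so its weight is $c$.
\ep

Such curves do occur. For $F=x_1^4+4x_1x_2^3$ and $t=x_2/x_1$, one finds
\[
\tau-\frac14=\frac{3\,(2tu(t+u)+1)^2}{4(1+4t^3)(1+4u^3)}.
\]
The next lemma excludes them on a generic line when the Hessian of $F$ has rank at least three.

\begin{lem}\label{finite}
If $r_\cA\ge2$, then $\Sigma_L$ is finite for a generic line $L$.
\end{lem}
\bp
If $\delta=1$, then $F_0$ is an irreducible quadric, since otherwise $r_\cA=1$. All weights are $1/2$, and Lemma \ref{curve}(a) would give $c=0$. So there is no curve in $\Sigma_L$.

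Let $\delta\ge2$, and suppose that the claim fails. The lines with infinite $\Sigma_L$ form a constructible set, so the generic line is among them. By Lemma \ref{curve}(b), on a generic line every critical value of $\phi$ is a root. Restricting $F$ to a generic plane, we may assume that $n=3$. Then $\{F_0=0\}$ is a reduced plane curve of degree $\delta+1\ge3$, and $S_x$ is nondegenerate for generic $x$.

We first show that
\begin{equation}\label{asym}
F(x)\ne0,\quad v\in H_x,\quad S_x(v)=0\quad\Longrightarrow\quad F(v)=0.
\end{equation}
This is clear if $F(x+sv)$ is constant in $s$. Otherwise, consider the line through $x$ and $v$. Whether or not it is transversal, $\phi$ is defined and nonconstant near $x$. By (\ref{local}), $x$ is a critical point with value $v$. By Hurwitz's theorem, nearby generic lines have critical points near $x$. Their critical values are roots, and (\ref{asym}) follows by continuity.

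Near a generic $x$, the two isotropic directions of $S_x$ give holomorphic maps $v_1,v_2$ from an open subset of $\bP^2$ to the curve $\{F_0=0\}$. Fix $i$ and put $v=v_i(x)$. The fiber of $v_i$ through $x$ has dimension at least one, and both $\partial_vF$ and $\partial_v^2F$ vanish on it. The curve $\{\partial_vF=0\}$ is smooth at $x$, because the Hessian of $F$ is invertible there. Hence $\partial_v^2F$ vanishes on this curve near $x$. In other words, the constant vector field $v$ is tangent to the surface $\{\partial_vF=0\}\subset\bC^3$ near $x$. So $\partial_vF(x+sv)=0$ for all $s$, and $F(x+sv)$ is constant. Thus the line through $x$ and $v_i(x)$ meets $\{F_0=0\}$ only at $v_i(x)$.

Suppose that a line meets this curve at a single point, and that the point has multiplicity less than $\delta+1$ on the curve. Then the line is a flex tangent of a nonlinear component, or it lies in the tangent cone at a singular point. There are finitely many such lines, and a generic $x$ is on none of them. So the two distinct points $v_1(x),v_2(x)$ both have multiplicity $\delta+1$. This makes $F_0$ a power of a linear form, a contradiction.
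\ep

\subsection{Symmetric tensors}

\noindent\underline{\bf Proof of Theorem \ref{main}(b)}:\
We proceed in five steps.

\medskip
{\bf Step 1.} \emph{Two special cases.} If $F_0$ and $G_0$ are both products of two linear forms, then $r_\cA=r_\cB=1$. So $n=2$ and $N=2$, and transitivity is enough.

If $F$ and $G$ are both of quadratic type, then $X$ and $Y$ come from symmetric matrices of ranks $\rho_\cA$ and $\rho_\cB$. Translating $X$ or $Y$ does not change $\Mon$, so we may take these matrices to be $\diag(0,\dots,0,1,\dots,1)$ and $\diag(1,\dots,1,0,\dots,0)$. They have $N=\rho_\cA+\rho_\cB-n$ ones in common positions. Let $V=\Delta$ be an invertible diagonal matrix whose entries have distinct squares. The nontrivial eigenvectors are then the unit vectors $e_i$ at these positions, and they are simple. For two such positions $i,j$, let $R$ run through the rotations of the $(i,j)$-plane from angle $0$ to $\pi/2$, and follow $V=R\Delta R^T$. Then return to $\Delta$ through diagonal matrices of the same kind. This loop exchanges $e_i$ and $e_j$ and fixes the others. Hence $\Mon=\mathfrak S_N$.

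From now on we exclude these two cases.

\medskip
{\bf Step 2.} \emph{Double transitivity.} Consider pairs in $M\times M$ with $x\ne x'$ and $y\ne y'$, scaled so that $y^Tx=y'^Tx'=1$. By linear algebra, the orbit of such a pair is determined by $(\alpha,\beta)=(y^Tx',y'^Tx)$ up to $(\alpha,\beta)\mapsto(s\alpha,\beta/s)$. So the orbits are the nonempty level sets $\{\tau=c\}$ with $c\ne0$, the two sets on which exactly one of $\alpha,\beta$ vanishes, and the set $\{\alpha=\beta=0\}$. The last has codimension two, and the others have codimension one. For each of them $c_X,c_Y\ge1$ by Lemma \ref{tau}(a). For the last one $c_X+c_Y\ge3$ by Lemma \ref{tau}(b). Hence each single orbit is negligible.

By Lemma \ref{tau}(a), $\tau$ has irreducible generic fiber on at least one of $X'^2$ and $Y'^2$, say on $Y'^2$. Remove finitely many values of $\tau$, including $0$ and $1$, so that all remaining fibers in $Y'^2$ are nonempty and irreducible. The rest of $I_2$ maps onto
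\[
\{(q,q',p,p')\in X'^2\times Y'^2:\ \tau(q,q')=\tau(p,p')\text{ is a remaining value}\},
\]
with irreducible fibers of dimension $\dim K-(4r-1)$. This set in turn maps onto an open subset of $X'^2$, with irreducible fibers of dimension $2r-1$. So the rest of $I_2$ has dimension $\dim K$ and exactly one component of that dimension. By Lemma \ref{double}, $\Mon$ is doubly transitive.

\medskip
{\bf Step 3.} \emph{Construction of a fold.} Consider pairs $(x,L)$ with $x\in L$ and $F(x)\ne0$, and let $v\in H_x$ be the direction of $L$. By Lemmas \ref{tau}(c) and \ref{finite}, the following conditions hold on a dense Zariski open set of pairs, which we call \emph{good} for $\cA$.
\begin{itemize}
\item[(i)] $L$ is transversal, $S_x$ has rank $r_\cA$, and $S_x(v)\ne0$.
\item[(ii)] If $F$ is not of quadratic type, then $C_x(v)\ne0$ and $\phi(\phi(x))\ne x$.
\item[(iii)] No isolated point of $\Sigma_L$ has first coordinate $x$, and $\Sigma_L$ is finite if $r_\cA\ge2$.
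\end{itemize}
Choose good pairs for $\cA$ and for $\cB$, and denote their data by subscripts. Scale the directions so that $S_\cA(v_\cA)=S_\cB(v_\cB)=1$. Choose $\gamma$ that sends $x_\cA$ to $x_\cB$, sends $v_\cA$ to $\pm v_\cB$, and sends the orthogonal complement of $v_\cA$ in $H_\cA$ to that of $v_\cB$ in $H_\cB$. We can do this so that the two quadratic forms become the matrices (\ref{diags}), in a basis starting with $v_\cB$.

In the chart $x_\cB+H_\cB$, the intersection $\gamma X\cap Y$ is defined by the gradient of
\[
\frac1m\log F(\gamma^{-1}x)-\frac1{m'}\log G(x).
\]
This function has a critical point at $x_\cB$, and the kernel of its Hessian is spanned by $v_\cB$. Its cubic term takes the value $\pm C_\cA(v_\cA)-C_\cB(v_\cB)$ at $v_\cB$. By (ii), this value is nonzero for at least one sign, and with that sign we have a fold. At every nearby fold $(\gamma,p)$, the point $x$ and the kernel direction $v$ still span a line $L$ such that $(x,L)$ is good for $\cB$ and $\gamma^{-1}(x,L)$ is good for $\cA$.

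\medskip
{\bf Step 4.} \emph{A second point with the same covector.} Suppose that $\Mon$ contains no transposition. Take a nearby fold $(\gamma,p)$ and a point $p'=(x',y')$ as in Lemma \ref{fold}. Replacing $\cA$ by its translate, we may assume that $\gamma$ is the identity.

At a point $(x,y)\in M$ with $y^Tx=1$, a covector has the form $\eta=a^T\dot x-v^T\dot y$, where $a^Tx=y^Tv=0$. Under the trace pairing,
\begin{equation}\label{xi}
\xi_\eta=xa^T+vy^T.
\end{equation}
On $X$ we have $y=f(x)/F(x)$, and $\eta$ is conormal to $X$ exactly when $a^Tw=S_x(v,w)$ for all $w\in H_x$. Here $S_x(\cdot,\cdot)$ is the associated bilinear form. So for the common conormal at our fold, $v$ is the kernel direction. Scale it so that $a^Tv=S_x(v)=1$. Then $\xi=\xi_\eta$ has rank two, its image corresponds to $L$, and $\xi x=v$, $\xi v=x$. Thus $\xi$ induces an involution $\iota$ of $L$, given by $s\mapsto1/s$ on $x+sv$. By (\ref{local}),
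\begin{equation}\label{normal}
\phi(x)=\iota(x),\qquad d\phi_x=-d\iota_x.
\end{equation}
This holds for the maps $\phi$ of both tensors.

The stabilizer of a point of $M_0$ contains a Borel subgroup, so every $\xi_{\eta'}$ at such a point is nilpotent. Since $\xi$ is not nilpotent, $p'\in M$. Then (\ref{xi}) gives $\xi=x'a'^T+v'y'^T$, so $x'$ and $v'$ span $L$. The line $L$ is transversal for both tensors, so both rational maps are defined at $x'$. As $p'\in M$, it follows that $p'\in X\cap Y$ and $x'\ne x$. Moreover $\xi x'=v'$ and $\xi v'=(a'^Tv')x'$, whence $a'^Tv'=1$. Since $\eta'$ is conormal to $X$ and $Y$, (\ref{normal}) also holds at $x'$, for both tensors.

Choose a coordinate on $L$ in which $\iota(t)=-t$, and let $t,u$ be the coordinates of $x,x'$. They are distinct, finite, and nonzero. We have $\phi(t)=-t$, $\phi(u)=-u$, and $\phi'(t)=\phi'(u)=1$. If $u=-t$, then $\phi(\phi(x))=x$ for both tensors, contrary to (ii). So by (\ref{cross}),
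\[
c=\tau(t,u)=\frac{(t+u)^2}{4tu}\notin\{0,1\}.
\]
The right side of (\ref{dtau}) vanishes, and so does its analogue for $u$. Hence $(t,u)\in\Sigma_L$ for both tensors. By (iii), both sets $\Sigma_L$ contain a curve on which $\tau=c$, and $r_\cA=r_\cB=1$. By (\ref{rank}), $n=2$.

\medskip
{\bf Step 5.} \emph{The remaining binary forms.} We claim that $F$ and $G$ have roots of the same weight. If both maps $\phi$ have degree at least two, then they have critical points, and Lemma \ref{curve}(b) applies. If one has degree one, then by Lemma \ref{curve}(a) its two weights $\theta,1-\theta$ are the two solutions of $(2\theta-1)^2=c$. By the same lemma, the other form has one of these weights. This proves the claim.

Move two roots of the same weight $\theta$ to $\infty$. Let $t_i,\theta_i$ and $u_j,\theta_j'$ be the remaining roots and weights of $F$ and $G$. There are $a_1+b_1=N$ of them. Away from the roots, $X\cap Y$ is defined by the form
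\[
\omega=\Bigl(\sum_i\frac{\theta_i}{t-t_i}-\sum_j\frac{\theta'_j}{t-u_j}\Bigr)dt.
\]
Apply a generic affine transformation to the roots of $F$. Then $t_i\ne u_j$ for all $i,j$, the two sums have no common finite zero, and $\sum\theta_it_i\ne\sum\theta_j'u_j$. Since $\sum\theta_i=\sum\theta_j'$, the form $\omega$ is regular and nonzero at $\infty$. It has $N$ simple poles, hence $N-2$ zeros, all finite. By (\ref{phi}), each zero gives an intersection of the graphs of the two maps $\phi$ inside $\{(t,u)\in\bC^2:t\ne u\}$. The affine group is transitive on this set, so the zeros are simple by Theorem \ref{kleiman}.

Now put $z=1/t$, and move the roots of $F$ by $z\mapsto z+\varepsilon$. Near $z=0$,
\[
\omega=\Bigl(\frac{\theta\varepsilon}{z(z-\varepsilon)}+h(z,\varepsilon)\Bigr)dz,
\]
with $h$ holomorphic and $h(0,0)\ne0$. So two further zeros appear, asymptotic to $\pm\sqrt{-\theta\varepsilon/h(0,0)}$. When $\varepsilon$ goes once around $0$, they are exchanged and the other $N-2$ zeros are fixed. This contradicts the assumption of Step 4. So $\Mon$ contains a transposition, and by Step 2 it is $\mathfrak S_N$.
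\ep

\subsection{Consequences for the eigenvalues}

For a class with $G(x)\ne0$, the number $\nu=\lambda^{m'}G(x)^{m'-m}$ does not depend on the representative. It equals $\lambda^{m'}$ when $m=m'$, and also when $G(x)=1$.

\begin{cor}\label{distinct}
Assume the hypotheses of Theorem \ref{main}(a) or (b), and consider the corresponding family of tensors.
\begin{itemize}
\item[(a)] For a generic member, the $N$ nontrivial classes have distinct values of $\nu$.
\item[(b)] Suppose that $\cA$ and $\cB$ have rational entries. Choose the matrices $U,V$, or the matrix $V$, uniformly with integer entries in $[-T,T]$. With probability tending to $1$ as $T\to\infty$, the $N$ values of $\nu$ are the roots of an irreducible polynomial over $\bQ$ with Galois group $\mathfrak S_N$.
\end{itemize}
\end{cor}
\bp
(a) By double transitivity, the $N$ local branches of $\nu$ are either pairwise different functions or all equal. In the symmetric case, $\nu$ is a nonzero critical value of $F(Vx)^{m'}/G(x)^m$. So the derivative of $\log\nu$ along $V\exp(sE)$ is $mm'\,y^TEx/y^Tx$. As a function of $E$, it determines $(x,y)$, so the branches differ.

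In the general case, moving along $\exp(sE)U$ changes the eigenvalue equation to first order by $Ey$, where $y=Uf(Vx)$. So the derivative of $\nu$ is $w^TEy$ for some vector $w$. It equals $m'\nu\ne0$ when $E$ is the identity, so it determines the point $y\in\bP$. Different classes generically have different $y$ by Lemma \ref{double}, so again the branches differ.

(b) The monic polynomial with these $N$ roots has coefficients in $\bQ(U,V)$ or $\bQ(V)$. By (a) and Theorem \ref{main}, its Galois group is $\mathfrak S_N$, even after extending the constants to $\bC$. By Hilbert's irreducibility theorem, the group is preserved under specialization outside a thin set, and the integer points of a thin set have density zero \cite[Chapter 3]{Serre08}.
\ep

\begin{rem}{\rm
We comment on the scope of these results.
\begin{itemize}
\item[(a)] If $\cB$ is nonsingular, then $\rho_\cB=n$. For symmetric $\cA$, the rank condition then says only that $F$ is not a power of a linear form. In particular, take any nonsingular symmetric $\cA$. In a generic basis, and hence in almost every real basis, it has $n(m-1)^{n-1}$ distinct complex eigenvalues in the sense of \cite{Qi05}. A diagonal tensor has at most $n$ distinct eigenvalues in its own basis.
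\item[(b)] The threshold $n+2$ cannot be lowered. For $F=x_1^m$ and $G=\sum x_i^{m'}$ we have $\rho_\cA+\rho_\cB=n+1$. In both families, the nontrivial eigenvectors are found by taking $(m'-1)$th roots of the entries of one vector. So $\Mon$ is abelian, and it is not $\mathfrak S_N$ once $N=(m'-1)^{n-1}\ge3$. If $\rho_\cA+\rho_\cB\le n$, then $N=0$.
\item[(c)] In Example \ref{examples}(b), the eigenvalue equation for $\cA_V$ says that the matrix with entries $V_{ij}x_j/(Vx)_i$ has all row and column sums equal to $1$. So the $\binom{2n-2}{n-1}$ complex solutions of the matrix scaling problem for a generic $V$ have full symmetric Galois group.
\item[(d)] We do not determine $\Mon$ for the family $\cA_V$ when the tensors are not symmetric, or in general when $\rho_\cA+\rho_\cB=n+1$.
\end{itemize}
}\end{rem}

\section{Computing tensor eigenpairs via changes of basis}

The linear homotopy of \cite{CHZ16} follows $N_0$ paths and requires $m=m'$. Moving only the basis, in the spirit of the rigid continuation paths of Lairez \cite{Lairez20}, gives a homotopy with $N(\cA,\cB)$ paths for all orders. We write $\mathbf 1$ for the identity of $K$.

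\begin{prop}
Assume (\ref{standing}), and also $F\not\equiv0$ if action (II) is used. Let $\gamma_0\in\cU$. For all but finitely many $\zeta$ on the unit circle,
\begin{equation}\label{homotopy}
\gamma(t)=(1-t)\gamma_0+t\zeta\mathbf 1
\end{equation}
lies in $\cU$ for $0\le t<1$. Each isolated nontrivial class of $\cA$ of multiplicity $\mu$ is then the limit, as $t\to1$, of exactly $\mu$ of the $N$ solution paths.
\end{prop}
\bp
Scalar matrices act trivially on $\bP\times\bP$, so $\cU$ is invariant under scaling. Also $\gamma_0+z\mathbf 1\in\cU$ for all but finitely many $z\in\bC$. This gives the first claim. Since $\gamma(1)$ acts trivially, the second follows from the conservation of multiplicity used in Theorem \ref{count}(a).
\ep

When Theorem \ref{main} applies and $N$ is known, the start solutions can be obtained by the monodromy method \cite{DHJLLS19}.

\begin{alg}
{\rm (Find the isolated nontrivial classes of $\cA$.)}

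{\bf Step 1.} Choose generic points $q\in X$ and $p\in Y$. Find a generic $\gamma_0\in K$ with $\gamma_0q=p$ by linear algebra.

{\bf Step 2.} Follow $p$ along loops in $\cU$ based at $\gamma_0$ until $N$ different points have been found.

{\bf Step 3.} Follow these points along (\ref{homotopy}). Their limits include all isolated nontrivial classes.
\end{alg}

\begin{rem}{\rm
Transitivity guarantees that suitable loops exist in Step 2. Theorem \ref{main} adds that the $N$ solutions admit no nontrivial partition preserved by monodromy, so Step 2 cannot be shortened by such a decomposition. We make no claim about the running time, and we have not run numerical experiments.
}\end{rem}

\end{document}
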